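# On the accelerated augmented Lagrangian method with geometrically growing penalties: a rational–irrational dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated augmented Lagrangian method of He and Yuan has dual residual $O(1/N^2)$ after $N$ iterations for every nondecreasing sequence of penalties. We ask whether this improves when a scalar penalty is multiplied by $\rho>1$ every $\ell$ iterations, a rule under which the unaccelerated method converges linearly. If $\sqrt\rho$ is irrational, the worst-case residual converges linearly for every $\ell$. If $\sqrt\rho$ is rational and $\ell$ is sufficiently large, it is $\Theta(1/N^2)$. The lower bound comes from linear programs with $O(N)$ variables and constraints. In this case a vanishing adjustment of the growth factors even makes the bound in He and Yuan's proof hold with equality at every multiple of $\ell$.

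**Keywords.** Convex programming, augmented Lagrangian method, acceleration, lower bound, resonance.

## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [9] and Powell [13] is often run with a penalty that is multiplied by a fixed factor from time to time. This paper studies how such a rule interacts with acceleration. We consider

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $A\in\mathbb R^{m\times n}$, and $\mathcal X$ is closed and convex. We assume that the Lagrange function $L(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathbb R^m$, and that the subproblems below have solutions.

Let $0<\beta_1\le\beta_2\le\cdots$, $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Starting from $\lambda^1=\tilde\lambda^0$, the accelerated method (AALM) of He and Yuan [7], with penalty matrices $\beta_kI$, computes

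$$\begin{aligned}
\tilde x^k&\in\operatorname{Argmin}\{L(x,\lambda^k)+\tfrac{\beta_k}2\|Ax-b\|^2\mid x\in\mathcal X\},\\
\tilde\lambda^k&=\lambda^k-\beta_k(A\tilde x^k-b),\\
\lambda^{k+1}&=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\lambda^k).
\end{aligned}\tag{1.2}$$

Its dual residual is $v_k=L(x^*,\lambda^*)-L(\tilde x^k,\tilde\lambda^k)$. For a given penalty sequence, let $R_N$ be the supremum of $v_N/\|\lambda^1-\lambda^*\|^2$ over all dimensions, problems, saddle points and starting points $\lambda^1\ne\lambda^*$. The proof of [7, Theorem 3.6] gives

$$R_N\le\frac1{4\beta_1t_N^2}\le\frac1{\beta_1(N+1)^2}.\tag{1.3}$$

Only the first penalty appears in (1.3), and other results suggest that this is wasteful. The classical ALM has worst-case residual $1/(4\sum_{k\le N}\beta_k)$; see Güler [5] and, for the sharp constant, [14]. On the dual problem, (1.2) is the second accelerated proximal method of Güler [6]. When the momentum is adapted to the penalties, one obtains $O((\sum_{k\le N}\sqrt{\beta_k})^{-2})$ [6]. Tight and optimal versions are in [2, 10], and they show that (1.3) is sharp for a constant penalty.

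For prescribed momentum, Attouch, Chbani and Riahi [1] obtain $O(1/(N^2\beta_N))$ for inertial proximal methods, under a growth condition that excludes geometric growth with Nesterov-type momentum. Recent work also proves convergence of the iterates for related accelerated methods [3, 8, 11]. To our knowledge, the worst case of (1.2) with unbounded penalties has not been determined.

We study the rule

$$\beta_k=\beta_1\rho^{\lfloor(k-1)/\ell\rfloor},\qquad\rho>1,\quad\ell\in\{1,2,\dots\}.\tag{1.4}$$

Section 2 rewrites AALM as the motion of a particle and identifies where it loses energy. Section 3 shows that $R_N$ converges linearly if $\sqrt\rho$ is irrational. Section 4 shows that $R_N=\Theta(1/N^2)$ if $\sqrt\rho$ is rational and $\ell\ge\ell_0(\rho)$. Thus, for long periods, doubling the penalty guarantees linear convergence, while quadrupling it improves (1.3) by at most a constant factor. Section 5 concludes.

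Realizing prescribed iterates by a maximum of affine functions is standard in performance estimation [4, 14], and the use of a new coordinate at each iteration goes back to [12]. Our main new tools are Lemmas 3.1 and 4.3.

## 2 An energy identity

Put $t_0=0$ and $\beta_0=\beta_1$. For $k\ge1$ we have $t_k^2-t_{k-1}^2=t_k$, $\;0<t_k-t_{k-1}\le1$ and $t_k\ge(k+1)/2$. Define

$$g_k=A\tilde x^k-b,\qquad y_k=t_k^2(\tilde\lambda^k-\lambda^*),\qquad u_k=t_{k+1}(\lambda^{k+1}-\tilde\lambda^k)+\tilde\lambda^k-\lambda^*.$$

We regard $y_k$ as a position, $u_k$ as a velocity and $g_k$ as the slope of a potential. The next two lemmas restate the argument of [7], keeping the terms that are discarded there.

**Lemma 2.1.** *We have $y_0=0$, $u_0=\lambda^1-\lambda^*$ and, for $k\ge1$,*

$$t_k^2(\lambda^k-\lambda^*)=y_{k-1}+t_ku_{k-1},\tag{2.1}$$

$$u_k=u_{k-1}-2t_k\beta_kg_k,\qquad y_k=y_{k-1}+\tfrac{t_k}2(u_{k-1}+u_k).\tag{2.2}$$

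**Proof.** Multiplying the definition of $u_{k-1}$ by $t_k$ gives (2.1). The last line of (1.2) gives
$$u_k=t_k(2\tilde\lambda^k-\lambda^k-\tilde\lambda^{k-1})+\tilde\lambda^{k-1}-\lambda^*.$$
Taking the difference and the sum with $u_{k-1}$ yields (2.2). $\square$

The function $\phi(\lambda)=L(x^*,\lambda^*)-\inf_{x\in\mathcal X}L(x,\lambda)$ is convex and nonnegative, and $\phi(\lambda^*)=0$. The optimality condition in (1.2) says that $\tilde x^k$ minimizes $L(\cdot,\tilde\lambda^k)$ on $\mathcal X$. Hence $v_k=\phi(\tilde\lambda^k)$ and $g_k\in\partial\phi(\tilde\lambda^k)$. Set
$$F_0=0,\qquad F_k=t_k^2v_k,\qquad\delta_k=\langle g_k,\tilde\lambda^k-\lambda^*\rangle-v_k\ge0.$$
The subgradient inequality becomes

$$F_k\ge\langle g_j,y_k\rangle-t_k^2\delta_j=F_j+\langle g_j,y_k-y_j\rangle-(t_k^2-t_j^2)\delta_j\qquad(j\ge1,\ k\ge0).\tag{2.3}$$

Let $\sigma_j\ge0$ be its slack for $k=j-1$.

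**Lemma 2.2.** *The energy $E_k=F_k+\|u_k\|^2/(4\beta_k)$ satisfies*

$$E_{k-1}-E_k=t_k\delta_k+\sigma_k+\frac14\Big(\frac1{\beta_{k-1}}-\frac1{\beta_k}\Big)\|u_{k-1}\|^2.\tag{2.4}$$

**Proof.** By (2.2) and (2.3),
$$\frac{\|u_{k-1}\|^2-\|u_k\|^2}{4\beta_k}=\langle g_k,y_k-y_{k-1}\rangle=F_k-F_{k-1}+t_k\delta_k+\sigma_k.\qquad\square$$

In particular $t_N^2v_N\le E_N\le E_0$, which is (1.3). To keep all its energy, the particle must be at rest whenever the penalty increases.

## 3 Linear convergence in the irrational case

Throughout this section the penalties follow (1.4), and we assume that

$$j\ne k\sqrt\rho\quad\text{for all integers }1\le j<\ell\text{ and }k\ge1.\tag{3.1}$$

We first show that, in the limit of large iteration numbers, a particle that loses no energy must sit at zero slope.

**Lemma 3.1.** *Let $y_k,u_k,F_k$ $(-\ell\le k\le\ell)$ and $g_k$ $(-\ell<k\le\ell)$ satisfy*
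$$u_k=u_{k-1}-2b_kg_k,\qquad y_k=y_{k-1}+\tfrac12(u_{k-1}+u_k),\qquad u_{-\ell}=u_0=0,$$
*where $b_k=1$ for $k\le0$ and $b_k=\rho$ for $k\ge1$. Suppose that $F_k\ge F_j+\langle g_j,y_k-y_j\rangle$ for all $j,k$, with equality when $k=j-1$. Then $g_0=0$.*

**Proof.** Each $g_k$ is a subgradient of $y\mapsto\max_j\{F_j+\langle g_j,y-y_j\rangle\}$ at both $y_{k-1}$ and $y_k$. We repeatedly use the monotonicity of the subdifferential.

Since $y_{-1}=y_0-g_0$ and $y_1=y_0-\rho g_1$, we have $\langle g_1-g_0,g_0\rangle\ge0\ge\langle g_1-g_0,g_1\rangle$. Thus $g_0=g_1=:g$. Take the largest $j,k\in\{1,\dots,\ell\}$ such that $g_{1-j}=\dots=g_k=g$. Then
$$u_{-j}=2jg,\qquad y_{-j}=y_0-j^2g,\qquad u_k=-2\rho kg,\qquad y_k=y_0-\rho k^2g.$$
If $j=\ell$, then $u_{-\ell}=0$ gives $g=0$. Otherwise (3.1) leaves two cases.

Suppose $j^2<\rho k^2$, and let $g'=g_{-j}$. Comparing $g'$ at $y_{-j}$ with $g$ at $y_0$ and at $y_k$ gives $\langle g'-g,g\rangle=0$. Comparing $g'$ at $y_{-j-1}$ with $g$ at $y_{-j}$ then gives
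$$0\le\langle g'-g,-2jg-g'\rangle=-\|g'-g\|^2.$$
So $g'=g$, contrary to the maximality of $j$.

Suppose $j^2>\rho k^2$. Then $k<\ell$, and we let $g'=g_{k+1}$. Comparing $g'$ at $y_k$ with $g$ at $y_0$ and at $y_{-j}$ gives $\langle g'-g,g\rangle=0$. Since $y_{k+1}-y_k=-\rho(2kg+g')$, we again get $g'=g$, contrary to the maximality of $k$. $\square$

We return to AALM and write $Y_k=\|y_k\|/(t_k\sqrt{\beta_k})$.

**Lemma 3.2.** *For every $H>0$ there are $\theta\in(0,1)$ and $k_0$, depending only on $H,\rho,\ell$, with the following property. If $k\ge k_0$ is a multiple of $\ell$ and $Y_k\le H\sqrt{E_k}$, then $E_{k+2\ell}\le\theta^2E_k$.*

**Proof.** Otherwise there is a sequence of runs, and of multiples $\kappa\to\infty$ of $\ell$, such that
$$E:=E_{\kappa-\ell}>0,\qquad Y_{\kappa-\ell}\le H\sqrt E,\qquad E_{\kappa+\ell}/E\to1.$$
For the index ranges of Lemma 3.1, put
$$\hat u_k=\frac{u_{\kappa+k}}{\sqrt{\beta_\kappa E}},\quad\hat y_k=\frac{y_{\kappa+k}}{t_\kappa\sqrt{\beta_\kappa E}},\quad\hat g_k=t_\kappa\sqrt{\frac{\beta_\kappa}E}\,g_{\kappa+k},\quad\hat F_k=\frac{F_{\kappa+k}}E.$$
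These are bounded, by (2.2) and the monotonicity of the energy. After an isometry the vectors lie in $\mathbb R^{6\ell+2}$, so we may assume that everything converges.

For the steps $\kappa-\ell<j\le\kappa+\ell$, every term on the right of (2.4) is $o(E)$. Hence $\hat u_{-\ell},\hat u_0\to0$ and $\hat F_0\to1$. Also $\sigma_j=o(E)$, and within this window $(t_k^2-t_j^2)\delta_j=O(t_j\delta_j)=o(E)$. By (2.2) and (2.3), the limit satisfies the assumptions of Lemma 3.1. Thus $\hat g_0\to0$. This contradicts $\langle\hat g_0,\hat y_0\rangle\ge\hat F_0$, which follows from $\delta_\kappa\ge0$. $\square$

**Theorem 3.3.** *Let the penalties follow (1.4). Suppose that $\sqrt\rho$ is irrational, or is a fraction whose numerator in lowest terms is at least $\ell$. Then there are $C>0$ and $\vartheta\in(0,1)$, depending only on $\rho$ and $\ell$, such that $R_N\le C\vartheta^N/\beta_1$ for all $N\ge1$.*

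**Proof.** The hypothesis implies (3.1). Take $H=8\ell/(1-1/\rho)$ in Lemma 3.2, and put
$$\alpha=\frac{1-\theta}{8\ell},\qquad\Phi_k=\sqrt{E_k}+\alpha Y_k.$$
From (2.2) and $\|u_j\|\le2\sqrt{\beta_jE_j}$ we obtain, for $k\ge1$,
$$Y_k\le2k\sqrt{E_0},\qquad Y_{k+2\ell}\le Y_k/\rho+4\ell\sqrt{E_k}.$$

Let $k\ge k_0$ be a positive multiple of $\ell$. If $Y_k\le H\sqrt{E_k}$, then
$$\Phi_{k+2\ell}\le\max\{(1+\theta)/2,\,1/\rho\}\,\Phi_k.$$
Otherwise $Y_{k+2\ell}\le\frac12(1+1/\rho)Y_k$ and $\alpha Y_k\ge\frac{\alpha H}{1+\alpha H}\Phi_k$, while the energy does not increase. In both cases $\Phi$ contracts by a fixed factor in $2\ell$ iterations. The claim follows because $v_N\le E_N\le\Phi_k^2$ for $k\le N$, and $E_0=\|\lambda^1-\lambda^*\|^2/(4\beta_1)$. $\square$

## 4 A sharp lower bound in the rational case

Fix integers $p>r\ge1$. If $\sqrt\rho=p/r$, the proof of Lemma 3.1 leaves one possibility open. The particle can climb for $p$ steps, stop as the penalty increases, and fall back in $r$ steps. It then leaves along the line on which it arrived. The difficulty is to steer it away from its earlier path without losing energy or violating convexity.

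### 4.1 From sequences to linear programs

Consider vectors satisfying (2.2) for $1\le k\le N$, with $y_0=0$. We call them *good at $k$* if $y_k=0$, or if

$$\langle g_k,y_k\rangle>0\quad\text{and}\quad\langle g_j,y_k\rangle\le\langle g_k,y_k\rangle\quad(1\le j\le N),\tag{4.1}$$

with equality for $j=k+1$ when $k<N$.

**Lemma 4.1.** *Vectors in $\mathbb R^m$ that are good at $k=1,\dots,N$ are generated by AALM, started at $\lambda^1=u_0$, on a linear program (1.1) with $N+2m$ variables and the unique multiplier $\lambda^*=0$. On this run $F_k=\langle g_k,y_k\rangle$ and $\delta_k=\sigma_k=0$ for $1\le k\le N$.*

**Proof.** Take $f=0$, $b=0$, and let $\mathcal X$ be the unit simplex. The columns of $A$ are $g_1,\dots,g_N$ and $\pm\varepsilon e_1,\dots,\pm\varepsilon e_m$, where the $e_i$ are the coordinate vectors. This problem is feasible, and $\phi(\lambda)$ is the largest inner product of $\lambda$ with a column. Its only minimizer is $0$. For small $\varepsilon>0$, the column $g_k$ attains the maximum at $y_k$ for every $k$.

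If the run agrees with the given vectors up to index $k-1$, then (2.1) and (2.2) give $\lambda^k-\beta_kg_k=y_k/t_k^2$. Hence the $k$-th vertex of the simplex satisfies the optimality condition of the subproblem. All solutions have the same image under $A$, by strict convexity in $Ax$. This proves the induction step. The remaining assertions follow from goodness. $\square$

We generate solutions of (2.2) from arbitrary vectors $w_1,\dots,w_N$, which we call *nodes*. Put $w_0=0$, $w_{N+1}=w_N$, $d_k=(t_k+t_{k+1})/2$, and

$$u_k=\frac{w_{k+1}-w_k}{d_k},\qquad y_k=\frac{t_{k+1}w_k+t_kw_{k+1}}{2d_k},\qquad g_k=\frac{u_{k-1}-u_k}{2t_k\beta_k}.\tag{4.2}$$

Then $w_k=y_k-t_ku_k/2=y_{k-1}+t_ku_{k-1}/2$, so (2.2) holds. Moreover $y_0=0$ and $u_N=0$. A node is *isolated* if it is nonzero and orthogonal to all the others among $w_1,\dots,w_N$.

**Lemma 4.2.** *If $1\le k<N$ and $w_k,w_{k+1}$ are isolated, there is a positive value of $\|w_{k+1}\|/\|w_k\|$, independent of the other nodes, for which (4.2) is good at $k$. If $w_N$ is isolated, then (4.2) is good at $N$.*

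**Proof.** By (4.2), $\langle g_j,y_k\rangle\le0$ for $j\ne k,k+1$. With $P=t_{k+1}\|w_k\|^2$ and $Q=t_k\|w_{k+1}\|^2$,
$$\langle g_k,y_k\rangle=\frac{\xi P-Q}{4t_k\beta_kd_k^2},\qquad\langle g_{k+1},y_k\rangle=\frac{\xi'Q-P}{4t_{k+1}\beta_{k+1}d_k^2}.$$
Here $\xi=1+d_k/d_{k-1}$ and $\xi'=1+d_k/d_{k+1}$, except that $\xi'=1$ if $k+1=N$. As $Q/P$ increases from $1/\xi'$ to $\xi$ with $P$ fixed, the first expression decreases to zero and the second increases from zero. They therefore meet at a positive value.

Finally $y_N=w_N$, and $\langle g_N,w_N\rangle>0\ge\langle g_j,w_N\rangle$ for $j<N$. $\square$

### 4.2 Separating two paths with the same initial velocity

In this subsection the indices are local. A *branch* with steps $\tau_1,\tau_2,\ldots>0$ and initial velocity $V$ is a solution of

$$z_k=z_{k-1}-\tau_kg_k,\qquad y_k=y_{k-1}+\tfrac{\tau_k}2(z_{k-1}+z_k),\qquad y_0=0,\quad z_0=V.\tag{4.3}$$

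It samples a $C^1$ curve with $y''=-g_k$ during step $k$. Its nodes are $w_k=y_k-\tau_kz_k/2$. The first is $w_1=\tau_1V/2$. The others can be prescribed freely and determine the branch. For a constant step $\tau$, with $w_0:=-w_1$,

$$y_k=\tfrac12(w_k+w_{k+1}),\qquad g_k=(2w_k-w_{k-1}-w_{k+1})/\tau^2.\tag{4.4}$$

A *fork* consists of a *fine* branch with constant step $1/p$ and a *coarse* branch with constant step $1/r$, having the same initial velocity $V$. The *rivals* of a point $y_k$, $k\ge1$, of either branch are $0$, $-V$, all slopes $g_j$ of the other branch, and the slopes $g_j$ of its own branch with $j\ne k,k+1$.

**Lemma 4.3.** *There are an integer $K\ge2$ and a fork, with $w_k=0$ for $k>K$, such that the following hold on both branches.*

*(a) For $1\le k<K$ we have $\langle g_k-g_{k+1},y_k\rangle=0$, and $\langle g_k-g,y_k\rangle>0$ for every rival $g$ of $y_k$.*

*(b) $\langle g_j+V,V\rangle>0$ for every $j$.*

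*(c) For $2\le k\le K$ we have $w_k=w_k'+a_k\nu_k$ with $a_k>0$, and $w_K'=0$. The $2(K-1)$ vectors $\nu_k$ of the two branches are orthonormal, and are orthogonal to $V$ and to all the $w_j'$.*

**Proof.** For a point $y_k$ of any fork and a rival $g$, define
$$D_k=\langle g_k-g_{k+1},y_k\rangle,\qquad B_k=\frac13\sum_{1\le j<k}D_j,\qquad M(k,g)=\langle g_k-g,y_k\rangle+B_k-\frac{D_k}3.$$
We call $M$ the *margin*. These quantities add under orthogonal direct sums of forks, and they are multiplied by $\alpha$ when a fork is scaled by $\sqrt\alpha$.

*Step 1: a reduction.* It suffices to find a fork with finitely many nonzero nodes that satisfies (b), has all margins positive, and has $B_k>0$ for $k\ge2$.

Indeed, choose $K\ge2$ so that its nodes vanish for $k\ge K$. On each branch add $\tau\sqrt{2B_k}\,\nu_k$ to $w_k$ for $2\le k\le K$, using new orthonormal vectors $\nu_k$. Let $k<K$. By (4.4), the products $\langle g_k,y_k\rangle$ and $\langle g_{k+1},y_k\rangle$ change by
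$$2B_k-B_{k+1}=B_k-\tfrac13D_k\qquad\text{and}\qquad2B_{k+1}-B_k=B_k+\tfrac23D_k,$$
so they become equal. The product of $y_k$ with a rival does not increase. This gives (a) and (c), and (b) is unaffected.

To build such a fork, assign to $y_k$ the time $s=k\tau$. Each step of either branch lies in exactly one unit interval $[i-1,i]$ with $i$ an integer. Call a rival slope *close* to $y_k$ if the closed unit interval containing its step also contains $s$. The rivals $0$ and $-V$ are never close. We treat close rivals in Step 2 and the others in Step 3.

*Step 2: close rivals.* We use two forks in $\mathbb R$, both with $V=1$.

In the first, every slope is $2r$, except that the first fine slope is $2p-1>2r$. The coarse points are $y_k=k(1-k)/r\le0$. The fine points satisfy
$$y_1=\frac1{2p^2}>0,\qquad y_2=\frac{3-2p-2r}{2p^2}<0,$$
and they decrease thereafter. The only nonzero $D_k$ is $D:=(2p-1-2r)/(2p^2)>0$, at the first fine point. For close rivals, the margins are therefore at least $D/3$ at fine points and at least $0$ at coarse points.

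In the second, all fine slopes are zero, and the coarse nodes vanish for $k\ge2$. The coarse slopes are $3r/2,\,-r/2,\,0,\dots$, and the coarse points are $1/(4r),\,0,\dots$. The only nonzero $D_k$ is $1/2$, at the first coarse point. For close rivals, the margins at coarse points are $5/24$ for $k=1$ and $1/6$ afterwards. The fine point at time $s$ equals $s$. Its margins for close rivals are at least $-3r/2$, because the slope $3r/2$ is close only when $s\le1$.

Take the direct sum of the first fork and the second scaled by $\sqrt{D/(9r)}$. With $c=D/(54r)$, both branches satisfy

$$M(k,g)\ge c\quad\text{for close rivals},\qquad B_k\ge c\quad\text{for }k\ge2.\tag{4.5}$$

For a positive integer $J$, let $S_J$ be the fork obtained from this sum by setting $w_k=0$ whenever $k\tau>J+2$. By (4.4), it still satisfies (4.5) at all times $s\le J$. It has $O(J)$ nonzero nodes, each of norm $O(J^2)$. Hence all its margins, all $B_k$ and all $\langle g_j,V\rangle$ are bounded in absolute value by a number $Q_J=O(J^5)$.

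*Step 3: the other rivals.* Let $e_1,e_2,\dots$ be orthonormal, and let $0=\gamma_0=\gamma_1\le\gamma_2\le\dots\le1$. Put
$$W_1=-W_0=\tfrac12e_1,\qquad W_j=\sqrt{(1-\gamma_j)/3}\;e_j\quad(j\ge2),\qquad G_j=2W_j-W_{j-1}-W_{j+1}.$$
For $j\ge1$ and $0\le\xi\le1$, define the quadratic spline
$$y(j-1+\xi)=\tfrac12(1-\xi)^2W_{j-1}+(\tfrac12+\xi-\xi^2)W_j+\tfrac12\xi^2W_{j+1}.$$
This curve is $C^1$, with $y(0)=0$, $y'(0)=e_1$ and $y''=-G_j$ on $(j-1,j)$. Both time grids contain the nonnegative integers, so sampling the curve gives a fork $S'$. Direct computation gives
$$\langle G_j-G_{j+1},y(j)\rangle=\tfrac12(\gamma_{j+1}-\gamma_j).$$
At noninteger times $D_k=0$. Hence $B_k=\gamma_j/6$ for $s\in(j-1,j]$.

First suppose that all $\gamma_j$ vanish, and write $h_i(s)=\langle G_i,y(s)\rangle$. Then $h_j(j)=h_{j+1}(j)$, and this value is $5/24$ for $j=1$ and $1/6$ for $j\ge2$. On $[j-1,j]$ the curve has nonnegative coordinates, supported on the indices $j-1,j,j+1$. The only positive coordinate of $G_i$ is the $i$-th. Thus $\langle-e_1,y(s)\rangle\le0$, and $h_i\le0$ on this interval if $|i-j|\ge2$.

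Neighbouring vectors $G_i$ have negative inner products. So $h_j$, $h_j-h_{j+1}$ and, for $j\ge2$, $h_j-h_{j-1}$ are strictly concave on $[j-1,j]$. Their endpoint values show that they are positive on $(j-1,j]$, apart from $h_j(j)-h_{j+1}(j)=0$. Consequently the margins, which we denote by $M^0$ in this case, vanish for close rivals and are positive for all others. By shift invariance for large $j$, they take finitely many values. Thus $M^0\ge c_0>0$ for all rivals that are not close.

Now let $\varepsilon,\eta>0$ and take
$$\gamma_j=\min\{1,\ \varepsilon((1+\eta)^{j-1}-1)\}\qquad(j\ge1).$$
Then $S'$ has finitely many nonzero nodes, and $|\gamma_{j\pm1}-\gamma_j|\le\eta(\gamma_j+\varepsilon)$. Compared with the case just treated, the contribution of coordinate $i$ to each inner product is multiplied by $1-\gamma_i$. At most three coordinates contribute, and their contributions are bounded. So there is an absolute constant $C_0$ such that, for $s\in(j-1,j]$,
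$$M\ge(1-\gamma_j)M^0+\gamma_j/6-C_0\eta(\gamma_j+\varepsilon).$$
Fix $\eta$ with $C_0\eta\le\min\{1/12,c/2\}$. The margins of $S'$ then satisfy

$$M\ge(1-\gamma_j)M^0+\gamma_j/12-c\varepsilon/2.\tag{4.6}$$

*Step 4: the sum.* Since $Q_J=O(J^5)$, we can choose $J$ with $(1+\eta)^J-1>12(Q_J+c)$. Next choose $\varepsilon$ so small that $\gamma_{J+1}<1$ and $\varepsilon(Q_J+c)<\min\{c_0,1/12\}$. By (4.5) and (4.6), all margins of $S'\oplus\sqrt\varepsilon\,S_J$ are positive:

- For a rival that is not close, the margin is at least $\min\{c_0,1/12\}-\varepsilon(Q_J+c)>0$.
- For a close rival and $s\le J$, it is at least $c\varepsilon/2$.
- For a close rival and $s>J$, it is at least $\gamma_{J+1}/12-\varepsilon(Q_J+c)>0$.

For $k\ge2$ we have $B_k\ge c\varepsilon$ if $s\le J$, and $B_k\ge\gamma_{J+1}/6-\varepsilon Q_J>0$ otherwise. Finally $\langle G_j,e_1\rangle\ge-1/2$, so the sum satisfies $\langle g_j+V,V\rangle\ge1/2-\varepsilon Q_J>0$. Step 1 now applies. $\square$

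### 4.3 The lower bound

Suppose that the penalty changes only after multiples of $\ell$. Put

$$\rho_i=\frac{\beta_{i\ell+1}}{\beta_{i\ell}},\qquad\rho_i^*=\left(\frac{t_{i\ell}^2-t_{i\ell-p}^2}{t_{i\ell+r}^2-t_{i\ell}^2}\right)^2=\frac{p^2}{r^2}+O\Big(\frac1{i\ell}\Big)\qquad(i\ge1),\tag{4.7}$$

and $\rho_0=1$. The implied constant depends only on $p$ and $r$.

**Theorem 4.4.** *There are $\ell_0$ and $\varepsilon_0\in(0,1)$, depending only on $p$ and $r$, with the following property. If $\ell\ge\ell_0$ and $|\rho_i/\rho_i^*-1|\le\varepsilon_0$ for all $i\ge1$, then for every positive multiple $N=I\ell$ of $\ell$,*

$$R_N\ge\frac1{4\beta_1t_N^2}\prod_{1\le i<I}\Big(1-(\rho_i/\rho_i^*-1)^2\Big).\tag{4.8}$$

*For $I\ell<N<(I+1)\ell$, the same bound holds after division by $\rho_I$. Each bound is witnessed by a linear program with at most $3N$ variables, at most $N$ rows in $A$, and a unique multiplier.*

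**Proof.** We build a piece of the trajectory around each $\kappa=i\ell$ with $1\le i<I$, and then join the pieces. Let $V$ and $K$ be as in Lemma 4.3.

*Rescaling.* Put
$$\Theta=\sqrt{\beta_\kappa}\,(t_\kappa^2-t_{\kappa-p}^2),\qquad\tau_k=t_k\sqrt{\beta_k}/\Theta.$$
During step $k$, use the velocity $z=\Theta u/\sqrt{\beta_k}$ and the slope $2\Theta^2g_k$. Then (2.2) becomes the recursion in (4.3), except that the velocity is divided by $\sqrt{\rho_i}$ after step $\kappa$. The nodes and the notion of goodness are unchanged. The $p$ steps ending at $\kappa$ have total length $1$. The next $r$ steps have total length $T=\sqrt{\rho_i/\rho_i^*}$.

*The climb and the fall.* On these $p+r$ steps use the slope $-V$. Thus $y=-hV$, where the height $h$ satisfies $h''=-1$. Start from $h=0$ with $h'=1+\omega$, where
$$\omega=\frac{T^2-1}{2+2T/\sqrt{\rho_i}},\qquad|\omega|\le\tfrac12|T^2-1|<\tfrac12.$$
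At index $\kappa$ the height is $\frac12+\omega$, and $h'$ changes from $\omega$ to $\omega/\sqrt{\rho_i}$. The choice of $\omega$ makes $h=0$ at index $\kappa+r$. By concavity on both parts, $h>0$ in between. The particle therefore leaves the origin with velocity $-(1+\omega)V$ and returns with velocity $(T-\omega/\sqrt{\rho_i})V$.

*Attaching the fork.* The recursion (4.3) is invariant under reversal of time and velocity. Read backwards from $\kappa-p$, the trajectory must be a branch with initial velocity $(1+\omega)V$ and steps $\tau_{\kappa-p},\tau_{\kappa-p-1},\dots$. Read forwards from $\kappa+r$, it must be a branch with initial velocity $(T-\omega/\sqrt{\rho_i})V$ and steps $\tau_{\kappa+r+1},\tau_{\kappa+r+2},\dots$.

Take $\ell_0\ge p+r+2K+2$. As $\ell_0\to\infty$ and $\varepsilon_0\to0$, both initial velocities tend to $V$. The first $K+1$ steps of the two branches tend to $1/p$ and $1/r$, respectively. These limits are uniform in $i$ and in $\ell\ge\ell_0$, and we may also assume that all $\rho_i>1$ for $i\ge1$.

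Use the fine branch of Lemma 4.3 backwards and the coarse branch forwards. The first node of each is fixed by its initial velocity. Keep the vectors $w_k'$ and $\nu_k$, and adjust the numbers $a_k$. With $a_1=0$, the equation $\langle g_k-g_{k+1},y_k\rangle=0$ is affine in $a_k^2$ and $a_{k+1}^2$, and involves no other $a_j$. The coefficient of $a_{k+1}^2$ is nonzero. Solving successively for $k=1,\dots,K-1$ gives values that depend continuously on the steps and initial velocities.

For $\ell_0$ large and $\varepsilon_0$ small, the values $a_k^2$ remain positive, and the finitely many distinct strict inequalities in (a) and (b) persist. The resulting piece has $p+r+2K$ nodes. It is good at every point lying between two of them: by (a) on the branches, by (b) during the climb and the fall, and trivially at the two visits to the origin.

*Joining the pieces.* Put the pieces in mutually orthogonal subspaces. Fill all remaining positions among $w_1,\dots,w_N$ with nonzero vectors in new orthogonal directions. This changes the slopes of a piece only by vectors orthogonal to that piece, and all other slopes are orthogonal to it. Goodness inside the pieces is therefore preserved, however each piece is scaled.

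By (c), the first and last nodes of each piece are isolated. Every remaining point $y_k$ with $1\le k<N$ thus lies between two isolated nodes, and $w_N$ is isolated. Proceeding from left to right, choose the lengths of the filling nodes and the scales of the pieces as Lemma 4.2 requires. The sequence is now good everywhere. It spans at most $N$ dimensions, and Lemma 4.1 realizes it by a linear program.

*The energy.* Since $\delta_k=\sigma_k=0$, identity (2.4) shows that energy is lost only when the penalty increases. At $\kappa=i\ell$ with $i<I$, the two terms of $E_\kappa$ are in the ratio $(\frac12+\omega):\frac12\omega^2$. The relative loss is therefore at most
$$\frac{\omega^2}{(1+\omega)^2}\le4\omega^2\le(\rho_i/\rho_i^*-1)^2.$$
If $N>I\ell$, the last increase divides the energy by at most $\rho_I$. Finally $u_N=0$, so $t_N^2v_N=E_N$, while $E_0=\|\lambda^1-\lambda^*\|^2/(4\beta_1)>0$. $\square$

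**Corollary 4.5.** *Let $\sqrt\rho>1$ be rational. There are $\ell_0$ and $C<\ell_0^2$, depending only on $\rho$, such that the rule (1.4) with any $\ell\ge\ell_0$ satisfies*
$$\frac{1-C/\ell^2}{\rho}\cdot\frac1{4\beta_1t_N^2}\le R_N\le\frac1{4\beta_1t_N^2}\qquad(N\ge1).$$
*When $\ell$ divides $N$, the factor $1/\rho$ can be omitted. If the growth factors are changed from $\rho$ to the numbers $\rho_i^*$ in (4.7), which tend to $\rho$, then*
$$R_N=\frac1{4\beta_1t_N^2}\qquad\text{whenever $\ell$ divides $N$.}$$

**Proof.** Write $\sqrt\rho=p/r$. By (4.7), $\sum_{i\ge1}(\rho/\rho_i^*-1)^2\le C/\ell^2$. Enlarge $\ell_0$ if necessary, and combine (1.3) with Theorem 4.4, first for $\rho_i=\rho$ and then for $\rho_i=\rho_i^*$. $\square$

*Remark 4.6.* The slowdown persists near rational values. For fixed sufficiently large $\ell$, and $\rho$ sufficiently close to $p^2/r^2$, Theorem 4.4 applied to (1.4) gives
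$$\liminf_{N\to\infty}R_N^{\ell/N}\ge1-(\rho r^2/p^2-1)^2.$$
For the classical ALM, the corresponding factor per period is $1/\rho$.

*Remark 4.7.* In our examples, (4.2) gives $F_N=\|y_N\|^2/(2t_N\beta_Nd_{N-1})$, and hence $\|\tilde\lambda^N-\lambda^*\|^2\ge\beta_Nv_N$. In the setting of Corollary 4.5, the final multiplier error is thus exponentially larger than the initial one, although the multiplier is unique. The constraint violation, in contrast, always decays geometrically under (1.4), because Lemmas 2.1 and 2.2 give
$$\|A\tilde x^k-b\|\le\frac{\|\lambda^1-\lambda^*\|}{t_k\sqrt{\beta_1\beta_k}}.$$

## 5 Conclusions

Exponential growth of the penalties alone does not improve the bound of He and Yuan, in its order or in its constant. When the penalty is multiplied by $\rho$ every $\ell$ iterations and $\ell$ is sufficiently large in terms of $\rho$, the worst-case dual residual of AALM converges linearly exactly when $\sqrt\rho$ is irrational. Otherwise it is $\Theta(1/N^2)$, which is exponentially worse than the classical ALM with the same penalties.

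Three questions remain open: the smallest period $\ell_0(\rho)$ in the rational case, the exact linear rate in the irrational case, and the worst case when the number of constraints is fixed instead of growing with $N$.
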